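# MULTI-COORDINATION OF CONVEX BLOCK-ANGULAR PROGRAMS WITHOUT CONDITION NUMBERS: GROUP SIZE AND NUMBER OF ROUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many blocks a coordinator must handle, and how many rounds are then needed, for separable convex programs with $K$ compact blocks and $J$ coupling constraints. Assume a feasible starting point and exact solution of subproblems and coordinator problems. We give a randomized method whose $P$ coordinators handle $s$ blocks each, where $s$ is at least a constant times $J^2\log K$. It reduces a certified bound on the optimality gap by a factor $\varepsilon$ in an expected $O((J\log K+K/(Ps))\log(1/\varepsilon))$ rounds. The constant is absolute, and neither smoothness nor a constraint qualification is needed. We also prove two lower bounds for all methods that exchange messages of bounded length. If $s<\min(J,K)$, no bound independent of the data exists. If $s\le K^{1-\delta}$ for a fixed $\delta>0$ and $P\le K$, then order $J$ rounds may be needed to make any progress. Both lower bounds use linear programs with very large blocks.

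## 1. Introduction

We consider the block-angular problem BAP:

$$
\begin{array}{ll}
\min_x & c(x)=\sum_{k=1}^K c_k(x_{[k]})\\[2pt]
\text{subject to} & x_{[k]}\in X_k,\qquad k=1,\dots,K,\\[2pt]
& D(x)=\sum_{k=1}^K D_k(x_{[k]})\le d .
\end{array}
$$

Each $X_k$ is compact and convex. The functions $c_k$ and the $J\ge1$ components of $D_k$ are continuous and convex on $X_k$. A feasible point is given, together with a bound $U_0$ on its optimality gap. Such a bound comes, for example, from the problem without coupling constraints.

Meyer and Zakeri [8] replace the serial coordinator of a decomposition method by several small coordinators, each responsible for a group of blocks. They prove asymptotic convergence for a barrier problem, and their experiments favor groups of intermediate size. This leaves open how large the groups must be, how they should be chosen, and what they can achieve that an exchange of prices cannot.

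We answer these questions for coordinators that optimize over the whole of their blocks. In one *round*, every block may solve one subproblem, and each of $P$ coordinators may work on at most $s$ blocks.

- For $s$ at least a constant times $J^2\log K$, there is a linearly convergent method whose rate depends only on $J,K,P$ and $s$ (Theorem 1). It splits important blocks into shares, so that all coordinators can act at once without conflict.
- For $s<\min(J,K)$, no method with messages of bounded length has such a rate (Theorem 2). This includes price-directive and resource-directive decomposition, where $s=1$.
- For fixed $\delta>0$, large $K$, $J^2K^\delta\le s\le K^{1-\delta}$ and $K/s\le P\le K$, halving the gap bound takes order $J$ rounds, and this is optimal in the same message model (Corollary 4.2).

Section 2 reviews group coordination. Section 3 presents the method and compares it with earlier work. Section 4 proves the lower bounds.

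## 2. Review of Group Multi-Coordination

### 2.1. Subproblems and coordinators

Fix a feasible $x$, and let $\Delta$ be its optimality gap. Allocate to block $k$ the resources $z_k=D_k(x_{[k]})+(d-D(x))/K$, so that $\sum_kz_k=d$. For prices $y\in\mathbb R^J_+$, the *subproblem* of block $k$ evaluates

$$
h_k(y)=c_k(x_{[k]})+y\cdot z_k-\min_{\xi\in X_k}\{c_k(\xi)+y\cdot D_k(\xi)\}.
$$

The function $h_k$ is nonnegative, convex and continuous on $\mathbb R^J_+$.

A *coordinator* receives a fraction $\lambda_k\in[0,1]$ of each block and solves

$$
\min\Big\{\sum_k\lambda_kc_k(\xi_k)\ :\ \xi_k\in X_k,\ \ \sum_k\lambda_kD_k(\xi_k)\le\sum_k\lambda_kz_k\Big\}. \tag{2.1}
$$

Its *group* is the support of $\lambda$. Its *gain* $G(\lambda)$ is $\sum_k\lambda_kc_k(x_{[k]})$ minus the optimal value. The coordinators of [8] differ in that they search along one direction per block.

Since the $X_k$ are compact, the minimax theorem gives

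$$
G(\lambda)=\inf_{y\ge0}\sum_k\lambda_kh_k(y),\qquad G(\mathbf 1)=\Delta . \tag{2.2}
$$

The infimum need not be attained.

**LEMMA 2.1.** *Let $\lambda^p\ge0$ be finitely many vectors with $\sum_p\lambda^p\le\mathbf 1$, and let $\xi^p$ solve (2.1) for $\lambda^p$. Then the point*

$$
x^+_{[k]}=x_{[k]}+\sum_p\lambda^p_k(\xi^p_k-x_{[k]}) \tag{2.3}
$$

*is feasible, and $c(x^+)\le c(x)-\sum_pG(\lambda^p)$.*

*Proof.* Each $x^+_{[k]}$ is a convex combination of points of $X_k$. Convexity and $D_k(x_{[k]})\le z_k$ give

$$
D(x^+)\le\sum_kz_k+\sum_p\sum_k\lambda^p_k(D_k(\xi^p_k)-z_k)\le d .
$$

The bound on the cost follows from convexity in the same way. □

The next two lemmas use standard sparsity arguments. Related statements appear in [12], and in the working set rules of [7, 13].

**LEMMA 2.2.** *There are finitely many vectors $\lambda^i\ge0$, each with at most $J+1$ nonzero entries, such that $\sum_i\lambda^i=\mathbf 1$ and $\sum_iG(\lambda^i)=\Delta$.*

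*Proof.* Let $x^*$ be optimal. Put $v_k=D_k(x^*_{[k]})-z_k$ and $\gamma_k=c_k(x_{[k]})-c_k(x^*_{[k]})$. The pointed cone

$$
\mathcal C=\Big\{\lambda\ge0:\sum_k\lambda_kv_k\le0\Big\}
$$

contains $\mathbf 1$. Each of its extreme rays has at most $J+1$ nonzero entries. Write $\mathbf 1$ as a sum of vectors $\lambda^i$ on extreme rays.

For $\lambda\in\mathcal C$ the point $x^*$ is feasible in (2.1), so $G(\lambda)\ge\gamma\cdot\lambda$. Hence $\sum_iG(\lambda^i)\ge\Delta$. Lemma 2.1 gives the reverse inequality. □

### 2.2. The choice of groups

**LEMMA 2.3.** *If $J<s\le K$, then some group of at most $s$ whole blocks has gain at least $(s-J)\Delta/K$.*

*Proof.* Take a vertex maximizing $\gamma\cdot\lambda$ over $\{\lambda\in\mathcal C:\lambda\le\mathbf 1,\ \sum_k\lambda_k\le s-J\}$. This polytope contains $\frac{s-J}K\mathbf 1$, so the maximum is at least $(s-J)\Delta/K$.

The vertex has at most $J+1$ fractional entries. If it has any, then at most $s-J-1$ entries equal one. Its support therefore has size at most $s$. By (2.2), raising its nonzero entries to one does not decrease the gain. □

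Thus for $s>J$, trying all $\binom Ks$ groups gives a rate independent of the data. A short list of groups chosen in advance does not.

To see this, let $d=0$ and $x=0$. Take $J$ suppliers, where supplier $j$ has a variable $\xi\in[0,1]$, cost $\xi/(2J)$ and resource use $-\xi e_j$. Take one consumer with $\xi\in[0,1]$, cost $-\xi$ and resource use $\xi\mathbf 1$. Let all other blocks be trivial. The gap is $1/2$, but a coordinator moves only if it holds all $J+1$ nontrivial blocks. If the blocks are labeled at random, a given group holds them with probability at most $(s/K)^{J+1}$. Efficient groups must therefore be learned from the problem.

## 3. Multi-Coordination with Shares

### 3.1. Description of the Method

Choose an integer $\mu\ge2$, and set

$$
R=\lfloor2(J+1)\log_\mu(2K)\rfloor+1,\qquad n=\lceil8K/s\rceil .
$$

We assume that

$$
900\,\mu JR\le s\le K. \tag{3.1}
$$

In particular $n\le9K/s$.

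The method runs in epochs, described in Figure 3.1. During an epoch the point $x$, and hence the functions $h_k$, stay fixed until the final merge.

Block $k$ is divided into $a_k$ equal *shares*. A share $i$ of block $k$ has the function $g_i=h_k/a_k$. A set of shares defines a coordinator in which $\lambda_k$ is the fraction of the shares of block $k$ that lie in the set. By (2.2), its gain is $\inf_{y\ge0}\sum_ig_i(y)$, with the sum taken over the set.

> Given a feasible $x$ and a bound $U\ge\Delta$. If $U=0$, stop.
>
> Set all $a_k=1$ and $T=U/(400Jn)$. Draw $I$ uniformly from $\{0,\dots,8R-1\}$.
>
> **SPLITTING PHASE.** Perform $I$ trials, each as follows.
>
> 1. Sample each share independently with probability $1/n$. End the trial if the sample has more than $s$ shares, or has gain at least $JT$.
> 2. Find $y\ge0$ with $\sum_ig_i(y)<JT$, the sum being over the sample.
> 3. For each sampled share, draw an independent level $u_i$ uniformly from $\{T/s,2T/s,\dots,T\}$. Drop the shares with $g_i(y)>u_i$.
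> 4. Let $\hat y$ be the point of least Euclidean norm in $\mathbb R^J_+$ that satisfies $g_i(\hat y)\le u_i$ for the remaining sampled shares.
> 5. Solve the $K$ subproblems at $\hat y$. *Accept* the trial if
> $$\Psi(\hat y):=\sum_k\min\{h_k(\hat y),a_kT\}\le U/4 .$$
> In that case multiply $a_k$ by $\mu$ for every $k$ with $h_k(\hat y)>a_kT$.
>
> As soon as $R$ trials have been accepted, replace $U$ by $U/2$ and end the epoch.
>
> **SWEEP PHASE.** Assign each share independently and uniformly to one of $n$ sets. Solve (2.1) for every set with at most $s$ shares, $P$ at a time. Merge the solutions by (2.3), and subtract their gains from $U$.

FIG. 3.1. *One epoch of multi-coordination with shares*

Steps 1–4 are done by one coordinator, using only the sampled blocks. The convex program in step 4 is feasible, because $y$ satisfies its constraints. This step is needed because an arbitrary dual solution $y$ may say nothing about the blocks outside the sample. Lemma 3.1 shows that $\hat y$ does.

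The sweep can be asynchronous. By Lemma 2.1, its results may be applied in any order, and every intermediate point is feasible.

### 3.2. Lemmas

Consider a finite family of closed convex subsets of $\mathbb R^J_+$. A *corner* is the point of least norm in a nonempty intersection of some of them, where the intersection of no sets is $\mathbb R^J_+$. A set *misses* a point if it does not contain it.

The following lemma is a variant of the sampling-and-discarding bound of Campi and Garatti [2]. We prove it by double sampling [15] and the counting argument of Clarkson and Shor [5].

**LEMMA 3.1.** *Let $C_1,\dots,C_N$ be independent random closed convex subsets of $\mathbb R^J_+$, each taking finitely many values. Put $\nu(y)=\sum_i\Pr(y\notin C_i)$. The probability that some corner $y$ has $\nu(y)\ge98J$ and is missed by at most $4J$ of the sets is at most $1/32$.*

*Proof.* Call this event $E$, and draw independent copies $C_i'$. Given an outcome in $E$, fix such a corner $y$. The number of copies missing $y$ has mean $\nu(y)$ and variance at most $\nu(y)$. By Chebyshev's inequality, it is at least $49J$ with probability at least $1/2$.

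For a corner $y$ of the family of all $2N$ sets, let $v(y)$ be the number of these sets missing it. We have shown that $\Pr(E)\le2\Pr(E')$, where $E'$ is the event that some such corner has $v(y)\ge49J$ and is missed by at most $4J$ unprimed sets.

Fix the $2N$ sets. Every corner $y$ is the point of least norm in an intersection of at most $J$ of them. This follows from Helly's theorem, applied to the sets defining $y$ together with $\{y'\ge0:\|y'\|<\|y\|\}$.

Now retain each set independently with probability $1/6$. If those at most $J$ sets are retained and no set missing $y$ is retained, then $y$ is the point of least norm in the retained intersection. This has probability at least $6^{-J}(5/6)^{v(y)}$. The events for distinct corners are disjoint, so

$$
\sum_{y\text{ corner}}(5/6)^{v(y)}\le6^J . \tag{3.2}
$$

Next, exchange $C_i$ and $C_i'$ according to independent fair coins. This preserves the joint distribution and the corners of the whole family. Let $v'$ be the number of unprimed sets that then miss $y$.

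A pair in which one set misses $y$ contributes the factor $5/8$ to $\mathbb E\,4^{-v'}$. A pair in which both do contributes $1/4\le(5/8)^2$. Hence

$$
\Pr(v'\le4J)\le256^J(5/8)^{v(y)} .
$$

Since $5/8=(5/6)(3/4)$, inequality (3.2) gives

$$
\Pr(E')\le\big(1536\,(3/4)^{49}\big)^J<1/64 .\qquad\square
$$

**LEMMA 3.2.** *The number of shares never exceeds $2K$. If $R$ trials of an epoch are accepted, then $\Delta<U/2$.*

*Proof.* In an accepted trial, let $V=\{k:h_k(\hat y)>a_kT\}$. Then

$$
\sum_{k\in V}a_k\le\frac{U}{4T}=100Jn\le\frac{900JK}s .
$$

By (3.1), the trial creates at most $K/R$ new shares. At most $R$ trials are accepted, which proves the first claim.

Suppose that $\Delta\ge U/2$. Take the vectors $\lambda^i$ of Lemma 2.2, and define

$$
\Phi=\sum_iG(\lambda^i)\sum_{k:\,\lambda^i_k>0}\log_\mu a_k .
$$

Initially $\Phi=0$, and at all times $\Phi\le\Delta(J+1)\log_\mu(2K)<R\Delta/2$.

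Consider an accepted trial. By (2.2) and $\sum_i\lambda^i=\mathbf 1$, the vectors $\lambda^i$ whose supports avoid $V$ have total gain at most

$$
\sum_{k\notin V}h_k(\hat y)\le\Psi(\hat y)\le U/4\le\Delta/2 .
$$

The other vectors have total gain at least $\Delta/2$, and each of their inner sums in $\Phi$ grows by at least one. So each accepted trial increases $\Phi$ by at least $\Delta/2$, and fewer than $R$ trials are accepted. □

Call the multiplicities $(a_k)$ *good* if, with probability at least $1/2$, the sample in step 1 has at most $s$ shares and gain at least $JT$.

**LEMMA 3.3.** *If the multiplicities are good, the expected total gain of a sweep is at least $U/800$. Otherwise, a trial is accepted with probability at least $1/4$.*

*Proof.* Each of the $n$ sets in a sweep has the same distribution as the sample, and gains are nonnegative. For good multiplicities, the expected total gain is therefore at least $nJT/2=U/800$.

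Suppose that the multiplicities are not good. Let $N\le2K$ be the number of shares. The sample size has mean $N/n\le s/4$. Markov's inequality applied to $2^{\text{size}}$ shows that it exceeds $s$ with probability at most $2^{-s}e^{s/4}\le1/32$. Step 2 is thus reached with probability at least $15/32$.

The vector $y$ is chosen before the levels, and $\Pr(u_i<g_i(y))\le g_i(y)/T$. The expected number of dropped shares is therefore less than $J$. With conditional probability at least $3/4$, at most $4J$ shares are dropped.

For the analysis, draw the levels whether or not step 3 is reached. Put $C_i=\{y'\ge0:g_i(y')\le u_i\}$ for sampled shares, and $C_i=\mathbb R^J_+$ for the others. These sets are independent. With probability at least $45/128$, the trial produces a corner $\hat y$ that is missed by at most $4J$ of them.

For every fixed $y'\ge0$,

$$
\nu(y')\ge\frac1n\sum_{i=1}^N\Big(\min\Big\{\frac{g_i(y')}T,1\Big\}-\frac1s\Big)\ge\frac{\Psi(y')}{nT}-\frac14 .
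$$

If $\Psi(\hat y)>U/4=100JnT$, it follows that $\nu(\hat y)\ge98J$. By Lemma 3.1, the trial is accepted with probability at least $45/128-1/32>1/4$. □

### 3.3. Convergence Theorem

**THEOREM 1.** *Suppose that*

1. *the BAP satisfies the assumptions of Section 1, and a feasible point with gap at most $U_0$ is given;*
2. *the group size satisfies (3.1);*
3. *the epoch of Figure 3.1 is repeated, with its subproblems and coordinator problems solved exactly.*

*Then*

1. *every iterate is feasible, and the gap after $e$ epochs is at most the current bound $U_e$;*
2. *$\mathbb E\,U_e\le(1-1/1600)^e\,U_0$;*
3. *for $0<\varepsilon\le1/2$, the expected number of rounds until $U_e\le\varepsilon U_0$ is*
$$
O\Big(\Big(J\log_\mu K+\frac K{Ps}\Big)\log\frac1\varepsilon\Big),
$$
*with an absolute constant.*

*Proof.* The first conclusion follows from Lemma 3.2 when $U$ is halved, and from Lemma 2.1 when a sweep is made.

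For the second, imagine that trials continue until either $8R$ have been made or $R$ have been accepted. The number $I$ is independent of this process. Call an index $i\in\{0,\dots,8R-1\}$ *bad* if, after $i$ trials, fewer than $R$ have been accepted and the multiplicities are not good.

By Lemma 3.3, a bad index is followed by an acceptance with conditional probability at least $1/4$. There are at most $R$ acceptances, so the expected number of bad indices is at most $4R$. Hence $I$ is bad with probability at most $1/2$.

If $I$ is not bad, then either $U$ is halved or the sweep decreases it by at least $U/800$ in expectation. Since $U$ never increases, its expected decrease in an epoch is at least $U/1600$.

Markov's inequality now gives $\Pr(U_e>\varepsilon U_0)\le\varepsilon^{-1}\exp(-e/1600)$. The expected number of epochs is therefore $O(\log(1/\varepsilon))$. An epoch uses one round to form the allocations, two rounds per trial, and at most $\lceil n/P\rceil$ rounds for the sweep. This proves the third conclusion. □

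The theorem also covers logarithmic barrier problems. Add one block whose variable is the slack vector $\sigma$, whose resource use is $\sigma$, and whose cost is $-\tau\sum_j\log\sigma_j$. Restrict $\sigma$ to a compact positive box containing the initial and optimal slacks. The rate is then independent of $\tau$.

### 3.4. Comparison

Cutting-plane methods [14], applied to the Lagrangian dual, take $O(J\log(J\kappa/\varepsilon))$ rounds, where $\kappa$ depends on a bound for the multipliers. The bounds for interior-point decomposition [10] depend on an interior point and on barriers for the blocks. We claim no improvement over these methods on well-conditioned problems. Theorem 1 holds uniformly over all instances, including those that have no optimal multipliers.

The guarantees for coordinate methods with coupling constraints [7, 9, 11, 13] involve curvature or Lipschitz constants. Strongly polynomial algorithms, such as those of [6] and the preprint [17], concern linear programs and count arithmetic operations.

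The closest predecessor is Clarkson's reweighting algorithm [4], used with a general multiplier $\mu$ in [1]. It relies on the optimum being determined by a few constraints. In the BAP all $K$ blocks may affect the optimal prices, and all may have to move. The shares, the random levels and the potential $\Phi$ extend reweighting to this case. We know of no earlier method for general convex blocks that attains a data-independent linear rate with a number of small coordinator problems polynomial in $J$ and $K$.

## 4. Lower Bounds

### 4.1. Description of the Model

An *$(s,Q,B)$-protocol* uses a public blackboard and public random bits. In each round, at most $Q$ groups of at most $s$ blocks are chosen from the public information. The groups then write $B$ bits each, simultaneously. A message may be any function of the public information and of the complete data of the blocks in its group. At the end, each block computes its part of the solution from its own data and the public information.

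A subproblem is a group of size one, so a round in the sense of Section 1 has $Q=K+P$. There is no limit on computation, and intermediate points need not be feasible.

### 4.2. Lemma

Both lower bounds encode a pointer problem. Let $j,t\ge1$ and $H=jt$. Fix a distribution on lists $\omega=(k_1,\dots,k_t)$ of blocks. Let $\pi$ bound the probability that any fixed group of at most $s$ blocks contains the whole list.

Take a complete $M$-ary tree of depth $H$, where

$$
L=32HQBK^H,\qquad M=64HL .
$$

Make the following random choices independently.

- Each inner node $w$ points to a uniformly chosen child $w^+$.
- Each node of depth $0,t,\dots,(j-1)t$ draws a list $\omega$. For $1\le i\le t$, its descendants at relative depth $i-1$ are *owned* by block $k_i$. We call these $t$ layers a *segment*.
- Each leaf carries a uniform random bit, known to block 1.

A block knows which nodes it owns, and their pointers. Following the pointers from the root leads to a leaf $u^*$.

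The proof below adapts the direct product argument of Viola and Wigderson [16] to groups that are chosen adaptively.

**LEMMA 4.1.** *If $32jQ\pi\le1$, then after $j$ rounds of an $(s,Q,B)$-protocol, the bit at $u^*$ can be guessed from the public information with probability at most $3/4$.*

*Proof.* By averaging, we may assume that the protocol is deterministic. We take it to be defined for all blackboard contents.

A *system* consists of $m$ independent trees and $m$ protocols, one for each tree. Each protocol has its own blackboard, which determines its groups and its answer. A message, however, may depend on what its group knows in all $m$ trees. Fixing some of the trees therefore leaves a system on the others. Let $S$ be the number of correct answers.

Let $\omega$ be a list of length at most $t$. A system has *type $(\omega,r)$* if:

- each tree begins with layers owned by the successive entries of $\omega$, followed by $r$ random segments and the leaves;
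- each protocol has a preliminary round in which every group omits some entry of $\omega$, followed by $r$ unrestricted rounds.

For the empty list, the preliminary round has no groups. A type *satisfies $(\alpha,\gamma)$* if every system of that type, for every $m$, has

$$
\mathbb E\exp(\alpha S)\le\exp(\alpha\gamma m).
$$

In type $(\emptyset,0)$ the answers are constants and the bits are independent. This type satisfies $(1,5/8)$, because $\ln((1+\mathrm e)/2)<5/8$.

*Step 1. If $(\omega,r)$ satisfies $(\alpha,\gamma)$ with $K^{-H}\le\alpha\le1$, then $((k,\omega),r)$ satisfies $(\alpha,\gamma+1/(16H))$.*

Let $a$ be the vector of the $m$ root pointers, which only block $k$ knows. Let $Z$ be the collection of all subtrees below the roots. For independent copies $a^1,\dots,a^L$ of $a$, Jensen's inequality gives

$$
\big(\mathbb E\exp(\alpha S)\big)^L\le\mathbb E\exp\Big(\alpha\sum_{l=1}^LS(Z,a^l)\Big). \tag{4.1}
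$$

Fix these copies. Call $(b,l)$ *repeated* if $a^l_b=a^{l'}_b$ for some $l'<l$, and let $W$ be the number of repeated pairs. The other pairs point to distinct subtrees.

The preliminary messages of groups that omit $k$ do not depend on $a$. They form one string $Y(Z)$ of at most $mQB$ bits, common to all $L$ runs.

Fix a possible value $Y$ of this string. For each pair $(b,l)$ that is not repeated, run protocol $b$ with root pointers $a^l$, reading these messages from $Y$. The remaining preliminary groups contain $k$, so each omits an entry of $\omega$. After the unused subtrees are fixed, we obtain a system of type $(\omega,r)$ on at most $mL$ subtrees. Let $S_Y$ be its number of correct answers.

We have $\sum_lS(Z,a^l)\le W+S_{Y(Z)}$. Summing over all values of $Y$ gives

$$
\mathbb E_Z\exp\Big(\alpha\sum_lS(Z,a^l)\Big)\le2^{mQB}\exp(\alpha W+\alpha\gamma mL).
$$

Given the earlier draws, each pair is repeated with probability at most $L/M$. Since $\mathrm e^\alpha-1\le2\alpha$, we get $\mathbb E\exp(\alpha W)\le\exp(2\alpha mL^2/M)$. Taking $L$th roots in (4.1), we find that $\gamma$ increases by at most

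$$
\frac{2L}M+\frac{QB}{\alpha L}\le\frac1{16H}.
$$

*Step 2. If $(\omega,r)$ satisfies $(\alpha,\gamma)$ for every list of length $t$, with $\alpha\le1$, then $(\emptyset,r+1)$ satisfies $(\alpha',\gamma+2Q\pi)$, where $\alpha'=\alpha/K^t$.*

The groups of the first round are fixed in advance. Call a tree *exposed* if one of the first-round groups of its protocol contains the whole list drawn at its root. The trees are exposed independently, each with probability at most $Q\pi$. Their number $W'$ therefore satisfies $\mathbb E\exp(\alpha'W')\le\exp(2\alpha'Q\pi m)$.

Condition on the root lists. The unexposed trees with a given list $\omega$ form a system of type $(\omega,r)$. Let $S_\omega$ be its number of correct answers. Hölder's inequality with $K^t$ factors gives

$$
\mathbb E\exp\Big(\alpha'\sum_\omega S_\omega\Big)\le\prod_\omega\big(\mathbb E\exp(\alpha S_\omega)\big)^{1/K^t}\le\exp(\alpha'\gamma m).
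$$

Since $S\le W'+\sum_\omega S_\omega$, Step 2 follows.

Starting from $(\emptyset,0)$, apply Step 1 $t$ times and Step 2 once, and do this $j$ times in all. The type $(\emptyset,j)$ then satisfies $(K^{-H},\gamma)$ with

$$
\gamma=\tfrac58+\tfrac1{16}+2jQ\pi\le\tfrac34 .
$$

For $m=1$, Jensen's inequality gives $\mathbb E S\le3/4$. □

### 4.3. Lower Bound Theorem

**THEOREM 2.** *Suppose that $1\le s<K$, that $Q,B\ge1$, and that one of the following holds:*

1. *$t=\big\lceil\log(32JQ)/\log(K/s)\big\rceil$ and $j=\lfloor(J-1)/(3t)\rfloor\ge1$;*
2. *$s<J$, $t=s+1$, and $j$ is any positive integer.*

*Put $H=jt$. Then for every $(s,Q,B)$-protocol with fewer than $j$ rounds, there is a linear BAP with $K$ blocks and $J$ coupling constraints such that*

1. *each $X_k$ is a unit cube, $d=0$, and the feasible point $x=0$ is not optimal;*
2. *the coefficients are integers, and both their length and the logarithm of the number of variables are $O(H^2\log K+H\log(QB))$;*
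3. *the protocol outputs a feasible point better than $x=0$ with probability at most $1/2$.*

*Proof.* In case 1, let the list be uniform on $\{1,\dots,K\}^t$, so that $\pi=(s/K)^t$. In case 2, let it always be $(1,\dots,t)$, so that $\pi=0$. In both cases $32jQ\pi\le1$.

We construct a BAP with two properties. The data of each block depend only on the nodes it owns and their pointers. Moreover, the first block of any feasible point of negative cost identifies $u^*$.

This suffices. Suppose that a protocol with fewer than $j$ rounds found such a point with probability greater than $1/2$ over the random tree. In one more round, block 1 could announce the bit of the leaf it has identified. The BAP does not involve the bits, so a wrong leaf still gives the right bit with probability $1/2$. The announcement would be correct with probability greater than $3/4$, contrary to Lemma 4.1. Averaging then gives a single instance as claimed.

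In both constructions we pad with zero constraints and with variables that have zero cost and zero columns.

*Case 1.* Number the nodes of each depth by distinct integers $p(w)\le M^H$. Use $H$ triples of rows. For a node of depth $i\ge1$, let $q(w)$ have the entries $(1,p(w),p(w)^2)$ in the $i$th triple and zeros elsewhere. Put $q(\text{root})=0$, and interpret $q(w^+)$ as zero when $w$ is a leaf.

Each node has a variable $x_w\in[0,1]$, placed in the block of its owner. Leaf variables are placed in block 1. The problem is

$$
\min\ -x_{\rm root}\quad\text{subject to}\quad\sum_wx_w\big(q(w^+)-q(w)\big)=0 .
$$

These $3H$ equations are equivalent to $3H+1\le J$ inequalities: each row is at most zero, and so is the negative of their sum.

Let $w_i$ be the node of depth $i$ on the pointer path. Suppose that at depth $i-1$ the variable of $w_{i-1}$ equals $x_{\rm root}$ and all others vanish. The $i$th triple then gives

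$$
\sum_{w\text{ of depth }i}x_w=x_{\rm root},\qquad
\sum_{w\text{ of depth }i}x_w\big(p(w)-p(w_i)\big)^2=0 .
$$

So the same holds at depth $i$. The feasible points are therefore the multiples, between zero and one, of the indicator vector of the path. The optimal value is $-1$, and in any feasible point of negative cost the only positive leaf variable is that of $u^*$.

*Case 2.* We use a nested construction, in the spirit of the planar lower bounds of [1, 3]. Let $\beta=128tM^2$ and $p(\text{root})=0$. For a node $w$ of depth $i$, give its $M$ children the positions

$$
p(w)+a\,\beta^{H-i-1},\qquad a=1,\dots,M .
$$

For an inner node $w$, a leaf $u$ and a block $k\le t$, define the affine functions

$$
\varphi_w(\eta)=(\eta-p(w^+))^2-(\eta-p(w))^2,
$$

$$
f_{k,u}(\eta)=2p(u)\eta-p(u)^2+t\sum_{\substack{w\text{ ancestor of }u\\ \text{owned by }k}}\varphi_w(\eta).
$$

Put $p^*=p(u^*)\ge0$. The $\varphi_w$ telescope along the pointer path, so

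$$
\sum_{k=1}^tf_{k,u^*}\equiv0 . \tag{4.2}
$$

We claim that

$$
f_{k,u^*}(p^*)-f_{k,u}(p^*)\ge1\qquad(u\ne u^*). \tag{4.3}
$$

Let the last common ancestor of $u$ and $u^*$ have depth $i$, and put $\theta=\beta^{H-i-1}$. The terms $\varphi_w$ of the common ancestors cancel. The terms outside the sums contribute

$$
(p^*-p(u))^2\ge(\theta-2M\theta/\beta)^2\ge\theta^2/4 .
$$

All descendants of the last common ancestor lie in an interval of length $2M\theta$. Each remaining ancestor $w$ thus has $|\varphi_w(p^*)|\le4M\theta\,|p(w^+)-p(w)|$. Along each of the two branches, the differences $|p(w^+)-p(w)|$ sum to at most $2M\theta/\beta$. The remaining terms therefore contribute at most $16tM^2\theta^2/\beta=\theta^2/8$ in absolute value. The left side of (4.3) is a positive integer, which proves the claim.

Write $f_{k,u}(\eta)=\sigma_{k,u}\eta+\rho_{k,u}$. Block $k\le t$ has a variable $x_{k,u}\in[0,1]$ for each leaf $u$. Put $\bar x_k=\sum_ux_{k,u}$. The problem is

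$$
\begin{array}{ll}
\min & -2\sum_{k,u}\rho_{k,u}x_{k,u}+2\Theta\sum_{k=2}^t(\bar x_1-\bar x_k)-\bar x_1\\[3pt]
\text{subject to} & \sum_{k,u}\sigma_{k,u}x_{k,u}\ge0,\qquad\bar x_k\le\bar x_1\quad(k=2,\dots,t).
\end{array}
$$

Here $\Theta$ is the maximum of $|f_{k,u^*}(p^*)|$ over all $k$ and all choices of pointers. There are $t\le J$ coupling constraints. By (4.2), setting every $x_{k,u^*}=1$ and all other variables to zero is feasible and costs $-1$.

For any feasible $x$, let $F=\sum_k\sum_{u\ne u^*}x_{k,u}$. The first constraint, followed by (4.3) and (4.2), gives

$$
\begin{aligned}
-\sum_{k,u}\rho_{k,u}x_{k,u}&\ge-\sum_{k,u}f_{k,u}(p^*)x_{k,u}\\
&\ge F+\sum_k(\bar x_1-\bar x_k)f_{k,u^*}(p^*)\ \ge\ F-\Theta\sum_k(\bar x_1-\bar x_k).
\end{aligned}
$$

The cost is thus at least $2F-\bar x_1$. If it is negative, then $x_{1,u^*}>\bar x_1/2$, so the largest variable of block 1 identifies $u^*$.

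In both cases the length of the coefficients and the logarithm of the number of variables are $O(H\log M)$, which gives the stated bound. □

The length of the coefficients grows only logarithmically with $B$. Theorem 2 therefore applies even when messages may be as long as any prescribed polynomial in $K$ and the length bound of conclusion 2.

The method of Section 3 fits this model. A coordinator needs to announce only its gain, a price vector, or the vectors $D_k(\xi_k)$ for its blocks. From the last of these, each block can compute for itself a solution that is at least as good. On the instances above, the announced numbers come from linear programs and least-norm problems in $O(sJ)$ variables, defined by the polytopes $(c_k,D_k)(X_k)$. Over a fixed number of epochs they can be chosen rational and of polynomial length.

**COROLLARY 4.2.** *Fix $0<\delta<1/2$, and let $K$ be sufficiently large. Suppose that $J^2K^\delta\le s\le K^{1-\delta}$ and $K/s\le P\le K$. Consider the task of finding, with probability at least $2/3$, a feasible point with gap at most $U_0/2$. There are constants $c_\delta,C_\delta>0$ such that*

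1. *under hypotheses 1 and 3 of Theorem 1, $C_\delta J$ rounds suffice;*
2. *for every $B$, any $(s,K+P,B)$-protocol needs at least $c_\delta J-1$ rounds in the worst case.*

*Proof.* Take $\mu=\lceil K^{\delta/2}\rceil$. Then $R=O(J/\delta)$, and (3.1) holds for large $K$. By Theorem 1 and Markov's inequality, a constant number of epochs suffices.

For the lower bound, use case 1 of Theorem 2 with $U_0=1$. Since $Q\le2K$ and $J\le K$, we have $t=O(1/\delta)$. Also $\lfloor(J-1)/(3t)\rfloor\ge J/(3t)-1$, and the claim is trivial if this floor is zero. □

The term $K/(Ps)$ in Theorem 1 is also needed for one halving, if blocks move only when they belong to a coordinator. With $K$ identical uncoupled blocks, at least half of them must move.

## 5. Conclusion

Group size determines whether a separable convex block-angular program can be solved, from a feasible point, at a rate independent of its data. With fewer than $\min(J,K)$ blocks per group this is impossible for any method with bounded messages. With $J+1$ blocks it is possible by exhaustive search. With order $J^2\log K$ blocks, suitable groups can be learned from prices, and all coordinators can then work at once. In the range of Corollary 4.2, the resulting number of rounds for one halving is optimal up to a constant.

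Three questions remain open. We do not know whether groups of size between $J$ and $J^2$ can be used efficiently. We do not know whether the factors $J$ and $\log(1/\varepsilon)$ must multiply. Finally, Theorem 1 assumes exact coordinators, and we have not determined how much error step 4 can tolerate.
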